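\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title[Consistency for conditioned Galton-Watson trees]{Elementary consistency proofs\\ for conditioned Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance of a critical offspring distribution can be recovered from one large Galton-Watson tree conditioned on its size: Aza\"{\i}s, Genadot and Henry proved that the empirical variance of the numbers of children converges to it in mean. This note gives a short proof under the same hypotheses. It uses no characteristic functions and no central, local or conditional limit theorem. The dependence created by the conditioning is handled by a one-line identity for random walks. The convergence results of the same authors for estimators built on Harris paths are then deduced from a single coupling inequality.
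\end{abstract}

\maketitle

\section{Introduction}

Uniform ordered trees, uniform binary trees and many other models of hierarchical data are Galton-Watson trees conditioned on their number of nodes. If the offspring distribution $\mu$ has mean $1$ and finite variance $\sigma^2$, the large-scale shape of such a tree depends on $\mu$ only through $\sigma$. This makes $\sigma$ the natural parameter to estimate.

The obvious estimator of $\sigma^2$ from a tree $\tau_n$ with $n$ nodes is the empirical variance $V[\tau_n]$ of the numbers of children. These numbers are dependent, since they add up to $n-1$. Aza\"{\i}s, Genadot and Henry \cite[Theorem 2.6]{AGH} showed that nevertheless
\begin{equation}\label{eq:main}
\E\left[\left|V[\tau_n]-\sigma^2\right|\right]\longrightarrow0 .
\end{equation}
Their proof combines a truncation, a second moment computation and a limit theorem for conditional expectations derived from Bartlett's formula. The purpose of this note is to prove \eqref{eq:main} from first principles, with no additional moment and no aperiodicity assumption.

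The proportion of nodes with $k$ children is known to tend to $\mu(k)$ \cite[Theorem 7.11]{Janson}, but this does not control the contribution of large degrees to $V[\tau_n]$. The closest earlier result is due to Broutin and Marckert \cite[Lemma 11]{BM}, who obtained the convergence of the empirical variance in probability; see also \cite[Subsection 7.4]{Marzouk}. The method used there is standard, and it gives the simplest previous proof of \eqref{eq:main} that we know. The cycle lemma replaces the tree by a centered random walk $W$ conditioned on $W_n=1$. Then the first half of this walk is compared with an unconditioned walk, by means of the bound
\begin{equation}\label{eq:ratio}
\max_{k\in\Z}\prob(W_{\lceil n/2\rceil}=k)\leq C\,\prob(W_n=1).
\end{equation}
The difficulty lies in \eqref{eq:ratio}. It is obtained by finding the asymptotics of both sides from Gnedenko's local limit theorem, whose usual proof requires Fourier inversion, an expansion of the characteristic function near the origin and a separate estimate away from it.

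We keep the two reductions and remove the local limit theorem. Both sides of \eqref{eq:ratio} can be compared directly with the mean of the positive part of the walk, divided by the number of steps, and the size of this quantity never has to be found. The comparison (Lemma \ref{lem:key}) takes a few lines. It starts from the zero bias identity of Goldstein and Reinert \cite[Lemma 2.1]{GR}, in the discrete form of Goldstein and Xia \cite[(2.4) and (2.6)]{GX}, which we rederive. Upper bounds on concentration from such identities are classical in Stein's method \cite{HC}. What we add is that the upper bound, substituted back into the same identity, gives the matching lower bound. The only limit theorem left in the proof is the law of large numbers.

The authors of \cite{AGH} also estimate $\sigma^{-1}$ from the Harris paths of a forest, by least squares and by minimal Wasserstein distance. Their five convergence statements for these estimators \cite[Section 4]{AGH} are independent of \eqref{eq:main}. We show that they too have a short common proof, which starts, as theirs do, from Aldous' invariance principle and a moment bound.

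Section \ref{s:gw} contains the definitions and the complete proof of \eqref{eq:main}. Section \ref{s:harris} deals with the estimators computed from Harris paths.

\section{Conditioned Galton-Watson trees}\label{s:gw}

\subsection{Definition}

Throughout, $\mu$ is a probability distribution on $\{0,1,2,\dots\}$ with mean $1$ and variance $\sigma^2<\infty$. Trees are rooted and ordered. The Galton-Watson probability of a finite tree whose nodes have $x_1,\dots,x_n$ children is $\mu(x_1)\cdots\mu(x_n)$. We call $n$ \emph{admissible} if some tree with $n$ nodes has positive probability. In that case $\tau_n$ denotes the Galton-Watson tree conditioned on having $n$ nodes. All tree sizes below are admissible, and limits are taken along such sizes.

Let $X_1,\dots,X_n$ be the numbers of children in $\tau_n$, in depth-first order. Their average is $1-1/n$, so their empirical variance is
\begin{equation}\label{eq:V}
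V[\tau_n]=\frac1n\sum_{i=1}^n\Big(X_i-1+\frac1n\Big)^2=\frac1n\sum_{i=1}^n(X_i-1)^2-\frac1{n^2}.
\end{equation}

\subsection{From ordered trees to random walks}

Let $\xi,\xi_1,\xi_2,\dots$ be independent with law $\mu$, and set
\[
S_m=\xi_1+\dots+\xi_m,\qquad W_m=m-S_m .
\]
We recall the classical cycle lemma \cite{DM,Dwass}. The depth-first order identifies trees with $n$ nodes with the sequences $(x_1,\dots,x_n)$ of nonnegative integers whose partial sums $w_j=\sum_{i\leq j}(1-x_i)$ satisfy $w_j\leq0$ for $j<n$ and $w_n=1$. Take any sequence with $w_n=1$. Its cyclic shift starting just after position $t\in\{1,\dots,n\}$ codes a tree if and only if $w_j<w_t$ for $1\leq j<t$ and $w_j\leq w_t$ for $t<j\leq n$. Exactly one $t$ qualifies, namely the first position of the maximum. Since shifts preserve the weight $\prod_i\mu(x_i)$, we get
\begin{equation}\label{eq:cycle}
\E[\Phi(X_1,\dots,X_n)]=\E[\Phi(\xi_1,\dots,\xi_n)\mid W_n=1]
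\end{equation}
for every symmetric function $\Phi\geq0$.

\subsection{Empirical variance}

\begin{theorem}\label{thm:main}
We have $\E\left[\left|V[\tau_n]-\sigma^2\right|\right]\to0$ as $n\to\infty$. In particular, $V[\tau_n]$ is a consistent estimator of $\sigma^2$.
\end{theorem}

If $\sigma=0$, then $\tau_n$ is a path and $V[\tau_n]=(n-1)/n^2\to0$. From now on we assume $\sigma>0$. The support of $\mu$ then contains $0$ and some integer $b\geq2$. Put
\[
\theta_m=\frac{\E[W_{m+1}^+]}{m+1},\qquad\text{where }x^+=\max(x,0).
\]
The following lemma is the heart of the proof.

\begin{lemma}\label{lem:key}
There is an integer $K\geq0$ such that, for all $m\geq0$,
\[
\mu(0)\max_{k\in\Z}\prob(W_m=k)\;\leq\;\theta_m\;\leq\;2\mu(0)\,\prob(0\leq W_m\leq K).
\]
\end{lemma}

\begin{proof}
For $i\geq0$, let $a_i=\E[(1-\xi)\one_{\xi\leq i}]=\E[(\xi-1)\one_{\xi>i}]$. Then $0\leq a_i\leq a_0=\mu(0)$ and $\sum_i a_i=\E[(\xi-1)\xi]=\sigma^2<\infty$. Choose $K$ such that $\sum_{i>K}a_i\leq\mu(0)/2$.

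The $m+1$ steps of $W_{m+1}$ play symmetric roles, and the last one is independent of $W_m$. Hence, for every $k\in\Z$,
\[
\frac{\E[W_{m+1}\one_{W_{m+1}>k}]}{m+1}
=\E\left[(1-\xi_{m+1})\one_{\xi_{m+1}\leq W_m-k}\right]
=\sum_{i\geq0}a_i\,\prob(W_m=k+i).
\]
The left-hand side is at most $\theta_m$, with equality for $k=0$. Keeping only the term $i=0$ on the right gives the first inequality. Now take $k=0$ and apply that inequality to the terms with $i>K$. This yields
\[
\theta_m\leq\mu(0)\,\prob(0\leq W_m\leq K)+\theta_m/2,
\]
which is the second inequality.
\end{proof}

A fixed number of steps suffices to bring the walk from $[0,K]$ to $1$, and this gives \eqref{eq:ratio}.

\begin{lemma}\label{lem:ratio}
There is a constant $C$ such that \eqref{eq:ratio} holds for all large admissible $n$.
\end{lemma}

\begin{proof}
Let $d$ be the greatest common divisor of the support of $\mu$. By B\'ezout's identity, every large multiple $s$ of $d$ is a sum of positive elements of the support. After merging any ones in groups of $b$, this sum has at most $b+s/2$ terms, and we may pad it with zeros. So we can fix a large integer $r$, and then $\delta>0$, such that $\prob(S_r=s)\geq\delta$ for all multiples $s$ of $d$ in $[r-1,r-1+K]$.

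Let $n\geq2r$ be admissible, so that $d$ divides $n-1$. If $\prob(W_{n-r}=i)>0$, then $d$ divides $n-r-i$, hence also $r-1+i$. Therefore
\[
\prob(W_n=1)\geq\sum_{i=0}^K\prob(W_{n-r}=i)\,\prob(S_r=r-1+i)\geq\delta\,\prob(0\leq W_{n-r}\leq K).
\]
Let $m=\lceil n/2\rceil\leq n-r$. By Jensen's inequality $\E[W_j^+]$ is nondecreasing in $j$, so $\theta_m\leq2\theta_{n-r}$. Lemma \ref{lem:key} now gives
\[
\max_{k}\prob(W_m=k)\leq\frac{2\theta_{n-r}}{\mu(0)}\leq4\,\prob(0\leq W_{n-r}\leq K)\leq\frac4\delta\,\prob(W_n=1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The variables $Y_i=(\xi_i-1)^2-\sigma^2$ are i.i.d., integrable and centered. Write $\overline Y_j=(Y_1+\dots+Y_j)/j$ and $\ell=\lfloor n/2\rfloor$. Then $\overline Y_n$ is the average of the means over the $n$ cyclic blocks of $\ell$ consecutive indices. Given $W_n=1$, each of these means has the same law as $\overline Y_\ell$. By \eqref{eq:V}, \eqref{eq:cycle} and the triangle inequality,
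\[
\E\left[\left|V[\tau_n]-\sigma^2\right|\right]
\leq\frac1{n^2}+\E\left[|\overline Y_n|\,\middle|\,W_n=1\right]
\leq\frac1{n^2}+\E\left[|\overline Y_\ell|\,\middle|\,W_n=1\right].
\]
For large $n$, Lemma \ref{lem:ratio} gives $\prob(W_n=1\mid\xi_1,\dots,\xi_\ell)\leq C\,\prob(W_n=1)$. Consequently,
\begin{equation}\label{eq:final}
\E\left[\left|V[\tau_n]-\sigma^2\right|\right]\leq\frac1{n^2}+C\,\E\left[|\overline Y_\ell|\right],
\end{equation}
and the right-hand side tends to $0$ by the law of large numbers in $\LL^1$.
\end{proof}

\begin{remark}
If $\mu$ has a fourth moment, \eqref{eq:final} and the Cauchy-Schwarz inequality give the rate $O(n^{-1/2})$. Without this assumption, taking $Y_i=f(\xi_i)-\E[f(\xi)]$ in the proof shows that $\frac1n\sum_if(X_i)\to\E[f(\xi)]$ in $\LL^1$ for every $\mu$-integrable function $f$.
\end{remark}

\section{Estimation from Harris paths}\label{s:harris}

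\subsection{Asymptotic behavior of Harris paths}

The depth-first walk around $\tau_n$ makes $2n-1$ visits to nodes. The Harris path $\mathcal H[\tau_n]$ vanishes at $0$ and $2n$, takes at $k\in\{1,\dots,2n-1\}$ the value one plus the depth of the $k$th visited node, and is linear between integers. This section uses two published results on trees, both for $0<\sigma^2<\infty$.
\begin{itemize}
\item[$\diamond$] The process $n^{-1/2}\mathcal H[\tau_n](2n\,\cdot)$ converges in law in $\mathcal C([0,1],\R)$ to $2\sigma^{-1}\ee$, where $\ee$ is the normalized Brownian excursion \cite[Theorem 23]{Aldous}. See also \cite{BM}, where $\mu$ may be periodic.
\item[$\diamond$] The fourth moment of the height of $\tau_n$ is $O(n^2)$ \cite[Corollary 1.3]{ADJ}.
\end{itemize}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ be the scalar product and norm of $\LL^2([0,1])$, and let $E_t=\E[\ee_t]$. Following \cite{AGH}, define
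\[
\widehat\lambda[\tau_n]=\frac{\langle\mathcal H[\tau_n](2n\,\cdot),E\rangle}{2\sqrt n\,\|E\|_2^2},
\qquad
\Lambda_\infty=\frac{\langle\ee,E\rangle}{\|E\|_2^2}.
\]
These variables are nonnegative and $\E[\Lambda_\infty]=1$. The two results above imply
\begin{equation}\label{eq:inputs}
\widehat\lambda[\tau_n]\stackrel{(d)}{\longrightarrow}\sigma^{-1}\Lambda_\infty
\qquad\text{and}\qquad
B=\sup_n\E\big[\widehat\lambda[\tau_n]^4\big]<\infty .
\end{equation}

\subsection{Estimation strategies}

Given a sequence $u=(u_i)_{i\geq1}$ of admissible sizes, let $\tau^1,\tau^2,\dots$ be independent trees, with $\tau^i$ distributed as $\tau_{u_i}$. Let $\widehat Q_N$ be the quantile function of the empirical distribution of $\widehat\lambda[\tau^1],\dots,\widehat\lambda[\tau^N]$. Let $F^{-1}$ be the quantile function of $\Lambda_\infty$, so that $Q=\sigma^{-1}F^{-1}$ is that of $\sigma^{-1}\Lambda_\infty$. The Wasserstein distance of order $2$ between the empirical distribution and the law of $\sigma^{-1}\Lambda_\infty$ is
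\[
D_N=\|\widehat Q_N-Q\|_2 .
\]
The least square and Wasserstein estimators of \cite{AGH} are
\[
\widehat\lambda_{ls,N}=\langle\widehat Q_N,1\rangle=\frac1N\sum_{i=1}^N\widehat\lambda[\tau^i],
\qquad
\widehat\lambda_{W,N}=\frac{\langle\widehat Q_N,F^{-1}\rangle}{\|F^{-1}\|_2^2}.
\]
Since $\|F^{-1}\|_2\geq\E[\Lambda_\infty]=1$, each has the form $\langle\widehat Q_N,w\rangle$ with $\|w\|_2\leq1$ and $\langle Q,w\rangle=\sigma^{-1}$. Hence
\begin{equation}\label{eq:CS}
|\widehat\lambda_{ls,N}-\sigma^{-1}|\leq D_N
\qquad\text{and}\qquad
|\widehat\lambda_{W,N}-\sigma^{-1}|\leq D_N .
\end{equation}

\subsection{Convergence of the estimators}

In view of \eqref{eq:CS}, the next statement contains Propositions 4.1, 4.2, 4.5, 4.6 and 4.8 of \cite{AGH}. The quantile coupling and the sorting inequality in its proof are used in \cite{AGH} to study the bias. Here a common envelope for the coupling errors makes them give the almost sure statements as well.

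\begin{proposition}
For every $\epsilon>0$ there are integers $A$ and $N_0$ such that, for every sequence $u$ with $\min_iu_i\geq A$:
\begin{enumerate}
\item[(i)] $\limsup_{N\to\infty}D_N<\epsilon$ almost surely;
\item[(ii)] $\E[D_N]<\epsilon$ for all $N\geq N_0$;
\item[(iii)] $|\E[\widehat\lambda_{ls,N}]-\sigma^{-1}|<\epsilon$ for all $N\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Q_n$ be the quantile function of $\widehat\lambda[\tau_n]$. By \eqref{eq:inputs}, $Q_n\to Q$ almost everywhere and $(1-s)Q_n(s)^4\leq\int_s^1Q_n^4\leq B$. As $(1-s)^{-1/4}$ is square integrable, dominated convergence shows that the envelope
\[
g_A=\sup_{n\geq A}|Q_n-Q|
\]
tends to $0$ in $\LL^2$. Fix $A$ with $\|g_A\|_2<\epsilon/2$. Statement (iii) follows, because $|\E[\widehat\lambda[\tau^i]]-\sigma^{-1}|=|\langle Q_{u_i}-Q,1\rangle|\leq\|g_A\|_2$.

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. The remaining statements depend only on the law of the sequence $(\widehat\lambda[\tau^i])_{i\geq1}$, so we may replace it by $(Q_{u_i}(U_i))_{i\geq1}$. Let $\widetilde Q_N$ be the empirical quantile function of the i.i.d.\ sample $Q(U_1),\dots,Q(U_N)$, and let $\rho_N=\|\widetilde Q_N-Q\|_2$. By the rearrangement inequality, sorting two vectors does not increase their Euclidean distance. Thus
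\begin{equation}\label{eq:coupling}
D_N\leq\|\widehat Q_N-\widetilde Q_N\|_2+\rho_N\leq\Big(\frac1N\sum_{i=1}^Ng_A(U_i)^2\Big)^{1/2}+\rho_N ,
\end{equation}
and this bound does not depend on $u$. Its first term has mean at most $\|g_A\|_2$ and tends almost surely to $\|g_A\|_2$.

It remains to check the classical fact that $\rho_N\to0$ almost surely and in mean (see \cite[Section 8]{BF}). Almost surely, $\widetilde Q_N\to Q$ almost everywhere by the Glivenko-Cantelli theorem, and $\|\widetilde Q_N\|_2^2=\frac1N\sum_{i\leq N}Q(U_i)^2\to\|Q\|_2^2$. Fatou's lemma applied to $2\widetilde Q_N^2+2Q^2-(\widetilde Q_N-Q)^2$ then gives $\rho_N\to0$. Since $\E[\rho_N^2]\leq4\|Q\|_2^2$, we also have $\E[\rho_N]\to0$. Statements (i) and (ii) now follow from \eqref{eq:coupling}.
\end{proof}

\begin{remark}
The proof does not require $\Lambda_\infty$ to have a density, a fact established in \cite{AGH} by Malliavin calculus. It also avoids the Bernstein-Kantorovich operators and the duality formula for the Wasserstein distance used there.
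\end{remark}

\end{document}
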